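# Wide Sigmoid, GELU and SiLU Networks Simulate Dimension-Free Field Theories at Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which field theories an untrained multilayer perceptron with independent Gaussian weights can produce. The activation is the logistic sigmoid, GELU or SiLU, all hidden widths equal $n\to\infty$, and only the initialization variances and bias means are tuned, layer by layer and within a bounded range. We prove that the rescaled mean-square output can converge, with all its correlators, to any Euclidean-invariant scalar field that extends to every dimension, is continuous in probability and has finite moments. Up to a constant mode and a rescaling, the outputs can converge to any Gaussian mixture of the same kind. On finitely many inputs of distinct norms, the rescaled mean-square output can reach any law with finite moments, including lattice $\phi^4$ theory. Any depth allowance that grows faster than $\log n$ suffices. Below depth $c\log n$, and with nondegenerate variances, the mean-square output has only Gaussian limits.

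---

***Introduction*** — A randomly initialized neural network is a random function of its input, so it defines a Euclidean field theory. At infinite width the theory is free [1]. At large width $n$ its interactions can be computed as a series in $1/n$, and the passage from one layer to the next acts as a renormalization group (RG) flow [2,3]. Banta, Cai, Craig and Zhang [4] organized this series into diagrams. They found that one susceptibility propagates perturbations of every connected correlator. They concluded that such theories are highly structured, and suggested that understanding them could help in simulating field theories. Related work has extended the diagrams to the tangent kernel [5], refined the fixed-depth expansion [6], and found diffusion limits at depth proportional to width [7].

Simulation poses the inverse problem: given a theory, find a network that produces it. Existing answers adapt the architecture or the parameter density to the target. They include constructions of free and $\phi^4$ theories [8,9], learned densities [10], and an abstract representation of every measure on tempered distributions [11]. For perceptrons with independent Gaussian weights, a suitably designed activation realizes any Gaussian field on the sphere whose dot-product kernel is positive in all dimensions [12]. These results do not say what is possible for the networks of Ref. [4], which have a given activation, large width, and depth $L\ll n$.

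In this letter we show that such networks can be programmed to produce a very large class of non-Gaussian fields. Two conditions on the susceptibilities suffice, and the logistic sigmoid, GELU and SiLU satisfy both once the biases may have a nonzero mean. The depth needed is nearly logarithmic in the width, and logarithmic depth is necessary for a non-Gaussian mean-square output. We state the results and explain the mechanism here. Complete proofs are in the Supplemental Material.

***Networks and their susceptibilities*** — All hidden layers have width $n$. The preactivations are

$$
\phi^{(1)}_i(x)=\sum_jW^{(1)}_{ij}x_j+b^{(1)}_i,\qquad 
\phi^{(\ell+1)}_i(x)=\sum_{j=1}^nW^{(\ell+1)}_{ij}\sigma\big(\phi^{(\ell)}_j(x)\big)+b^{(\ell+1)}_i . \tag{1}
$$

All parameters are independent Gaussians. The weights are centered, with variance $C_W^{(1)}$ in the first layer and $C_W^{(\ell)}/n$ afterwards. The biases have mean $\beta_\ell$ and variance $C_b^{(\ell)}$, with $\beta_L=0$. Since the input dimension is absorbed into $C_W^{(1)}$, one set of hyperparameters defines a field on $\mathbb R^\infty=\bigcup_d\mathbb R^d$.

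Given the earlier layers, the fields $\phi_i^{(\ell)}-\beta_\ell$ are independent centered Gaussians with covariance $\mathcal G^{(\ell)}$. Here $\mathcal G^{(1)}(x,y)=C_b^{(1)}+C_W^{(1)}x\cdot y$ and

$$
\mathcal G^{(\ell+1)}(x,y)=C_b^{(\ell+1)}+\frac{C_W^{(\ell+1)}}n\sum_{j=1}^n\sigma\big(\phi^{(\ell)}_j(x)\big)\,\sigma\big(\phi^{(\ell)}_j(y)\big). \tag{2}
$$

We call $\mathcal G^{(L)}(x,x)$ the *collective field*. It is the mean square of a large number of output neurons. In the notation of Ref. [4], its $k$th cumulant is the connected correlator $n^{1-k}V_{2k}(x_1,x_1;\dots;x_k,x_k)$.

Throughout, $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded. Let $Z$ be a standard Gaussian. For an *operating point* $(\beta,q)\in\mathbb R\times(0,\infty)$, put

$$
V=\mathbb E\,\sigma(\beta+\sqrt qZ)^2,\qquad 
\chi_\parallel=\frac{q\,\partial_qV}{V},\qquad 
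\chi_\perp=\frac{q\,\mathbb E\,\sigma'(\beta+\sqrt qZ)^2}{V}. \tag{3}
$$

These are the usual susceptibilities [2,13], evaluated at $C_W=q/V$. We call $\sigma$ *programmable* if it satisfies two conditions.

- **(H1)** At some operating point, $\chi_\parallel=0$ and $\partial_q\chi_\parallel\ne0$.
- **(H2)** At some operating point, $\chi_\parallel>\chi_\perp>1$.

The logistic sigmoid, GELU and SiLU are programmable. So is $u^2e^{-u^2/2}$, for which centered biases suffice (Sec. G).

A sequence of networks indexed by $n$ is *regular with constant $A$* if:

- $|\beta_\ell|$, $C_b^{(\ell)}$ and $C_W^{(\ell)}$ are at most $A$;
- $C_W^{(\ell)}\ge1/A$ for $\ell\ge2$;
- for each input and all large $n$, the variances given by the infinite-width version of Eq. (2) lie in $[1/A,A]$ at every layer.

***Which theories can be simulated*** — A *dimension-free Euclidean field* is a real random field $F$ on $\mathbb R^\infty$ with finite moments of all orders, whose restriction to each $\mathbb R^d$ is continuous in probability and invariant in law under isometries. A *dimension-free Euclidean kernel* is a random positive semidefinite kernel $\Gamma(x,y)$ with the same properties.

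Examples of $F$ include polynomials, exponentials and signs of massive free fields with a heat-kernel cutoff. Examples of $\Gamma$ include the conditional covariances of deep Gaussian processes [14] with squared-exponential or Matérn layers of any finite widths.

In Theorems 1–3, $\sigma$ is programmable and $L_n$ is any sequence with $L_n/\log n\to\infty$. "Networks" means a sequence of width $n$ and depth at most $L_n$, for large $n$, that is regular with a constant depending only on $\sigma$. The arrow $\Rightarrow$ means convergence of all finite-dimensional distributions and all their moments.

**Theorem 1.** *For every dimension-free Euclidean field $F$ there are networks such that*

$$
n^{1/10}\big(\mathcal G^{(L)}(x,x)-1\big)\Rightarrow F(x). \tag{4}
$$

**Theorem 2.** *Let $\Gamma$ be a dimension-free Euclidean kernel. Given $\Gamma$, let $\zeta_1,\zeta_2,\dots$ be independent centered Gaussian fields with covariance $\Gamma$. There are networks such that, jointly for any finite number of outputs,*

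$$
n^{1/20}\big(\phi^{(L)}_i(x)-\phi^{(L)}_i(0)\big)\Rightarrow\zeta_i(x)-\zeta_i(0). \tag{5}
$$

**Theorem 3.** *Let $x_1,\dots,x_M$ have distinct norms, and let $(F_1,\dots,F_M)$ be any random vector with finite moments. There are networks such that $n^{1/10}(\mathcal G^{(L)}(x_a,x_a)-1)\Rightarrow F_a$, jointly in $a$.*

Any fixed accuracy, for finitely many orders of correlators on a bounded set of inputs, is reached at depth $O(\log n)$. The exponent $1/10$ is a convenient choice.

The law of a network depends only on the inner products of its inputs, so every limit on $\mathbb R^\infty$ is rotation invariant. Theorem 1 therefore covers every possible limit on $\mathbb R^\infty$ that is translation invariant, continuous in probability and has finite moments. Extension to all dimensions is a real restriction: by Schoenberg's theorem [15], the two-point function must be completely monotone in $|x-y|^2$. We do not know whether a regulated continuum $\phi^4$ theory belongs to this class. Theorem 3 has no symmetry restriction and includes every finite-lattice $\phi^4$ or Ising measure.

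In the language of Ref. [4], Eq. (4) says that for $k\ge2$,

$$
n^{1-k}V_{2k}(x_1,x_1;\dots;x_k,x_k)=n^{-k/10}\big[\langle F(x_1)\cdots F(x_k)\rangle_{\rm c}+o(1)\big]. \tag{6}
$$

All these correlators tend to zero, and $L/n$ may do so too. Nevertheless, the shape of the whole tower can be prescribed. This is consistent with Ref. [4], because our layers are deliberately tuned away from criticality. Some such freedom requires logarithmic depth, as the next result shows.

**Theorem 4.** *Consider a regular sequence with constant $A$, where $\sigma$ need not be programmable.*

*(i) There is $c=c(\sigma,A)>0$ such that, if $L\le c\log n$, every limit in law of the collective field at finitely many inputs, under any deterministic centering and scaling, is Gaussian (possibly degenerate).*

*(ii) If $|\chi_\parallel(\beta_\ell,q)|\le1$ for all $\ell$ and $q$, the same holds at each single input for $L\le n^{1/7}$.*

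Part (ii) applies to tanh with centered biases, since $0\le u\sigma\sigma'\le\sigma^2$. So some amplification hypothesis such as (H2) is needed.

Some loss of monotonicity, as in (H1), is needed as well. Suppose the biases are centered and $\sigma(su)^2$ is nondecreasing in $s\ge0$, as for ReLU. Coupling the single-input recursions shows that $\mathcal G^{(L)}(x,x)$ is stochastically increasing in $|x|$. Theorem 3 then fails at every depth.

***Programming the RG flow*** — Normalize the kernel so that its diagonal stays near one, and let $\delta=n^{-1/10}$. The first layer has kernel $1+\delta\,x\cdot y$. We track two quantities:

$$
\mathcal G(x,x)\approx1+\delta R(x),\qquad \mathcal G(x,x)+\mathcal G(y,y)-2\mathcal G(x,y)\approx\delta D(x,y). \tag{7}
$$

The *register* $R$ stores one real number for each input. The *geometry* $D$ remembers distances between inputs. Initially $R=|x|^2$ and $D=|x-y|^2$.

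To first order, a layer multiplies $R$ by $\chi_\parallel$ and $D$ by $\chi_\perp$. Controlling these two slopes is also the idea behind kernel shaping [16]. Under (H1) and (H2), blocks of layers can rescale $R$ and $D$ independently. This gives four instructions, each costing $O(\log n)$ layers.

| Instruction | Effect | Mechanism |
|---|---|---|
| Affine | $R\mapsto aR+s$, $\;D\mapsto bD$ with $b>0$ | Linear gains and a small shift of the variances |
| Square | $R\mapsto R^2$ | The linear response vanishes at the point (H1) |
| Write | $R\mapsto R+\xi$ | Shrink the register to the noise level $n^{-1/2}$, then amplify it |
| Imprint | $D\mapsto D+(R(x)-R(y))^2$ | Shrink the geometry until the register feeds into it, then amplify it |

Each write adds a fresh Gaussian field $\xi$, supplied by finite-width noise, whose covariance is set by the geometry. It resembles a random linear function of $x$ plus a large random offset. Reduced modulo a period, it becomes the phase of a random Fourier feature [17].

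Affine maps and squares can quantize this phase and store it in the register beside all earlier ones. After $m$ writes, the register encodes a random $m$-dimensional projection of $x$. Such projections nearly preserve distances [18], so a dimension-free field evaluated on the projection has nearly the right law. A last polynomial looks up the value of that field. For Theorem 2, imprints then transfer the result to the covariance of the outputs.

***Summary and outlook*** — We have shown that wide sigmoid, GELU and SiLU perceptrons with independent Gaussian weights and tuned layerwise hyperparameters can simulate every dimension-free Euclidean field through their rescaled collective field. The susceptibilities that govern criticality also give a sufficient criterion for this universality.

These are existence results. The hyperparameters are computed from the target law, and we give no useful bound on the width needed for a given accuracy. The limits are pointwise-defined fields and are not claimed to be reflection positive, so the obstructions of Ref. [19] do not conflict with them. It remains open whether depth $C\log n$, with $C$ depending only on $\sigma$, already suffices, and whether local actions admit short programs.

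---

# Supplemental Material

We write $\tilde O(\cdot)$ for a bound that holds up to a power of $\log n$. We use Price's formula: if $Z,Z'$ are standard Gaussians with correlation $\rho$, then $\partial_\rho\mathbb E f(Z)h(Z')=\mathbb E f'(Z)h'(Z')$.

## A. One layer

Specify a layer by an operating point $(\beta_\ell,q_\ell)$ and a number $\theta_\ell\in(0,1]$, and set

$$
C_W^{(\ell+1)}=\frac{q_{\ell+1}\theta_\ell}{V(\beta_\ell,q_\ell)},\qquad C_b^{(\ell+1)}=q_{\ell+1}(1-\theta_\ell),\qquad q_L=1 .
$$

Let $H=\mathcal G^{(\ell)}/q_\ell$ and $g(z)=\sigma(\beta+\sqrt q\,z)/\sqrt V$. Then Eq. (2) becomes

$$
H^+(x,y)=1-\theta+\frac\theta n\sum_{j=1}^n g(u_j(x))\,g(u_j(y)), \tag{A.1}
$$

where the $u_j$ are conditionally independent $N(0,H)$ fields. The function $v(t)=\mathbb E g(\sqrt tZ)^2$ satisfies $v(1)=1$ and $v'(1)=\mathbb E[Zgg']=\chi_\parallel$. Also $\mathbb E g'^2=\chi_\perp>0$. We call $(\theta\chi_\parallel,\theta\chi_\perp)$ the *gains* of the layer.

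For two inputs, define

$$
t=1+\tau=H(x,x),\qquad t'=1+\tau'=H(y,y),
$$

$$
P=2-\frac{2H(x,y)}{\sqrt{tt'}},\qquad U=t+t'-2H(x,y).
$$

With $e=|\tau|+|\tau'|$ small,

$$
U=\sqrt{tt'}\,P+(\sqrt t-\sqrt{t'})^2=\big(P+\tfrac14(\tau-\tau')^2\big)(1+O(e)). \tag{A.2}
$$

Let $\psi(P)=\mathbb E(g(Z)-g(Z'))^2$, where the correlation is $1-P/2$. Price's formula gives, on $[0,4]$,

$$
|\psi'|\le\chi_\perp,\qquad \psi(P)=\chi_\perp P+O(P^2). \tag{A.3}
$$

**Lemma 1.** *Let the operating point range over a compact set, and let $e$ be sufficiently small. Put $\Xi(x)=n^{-1/2}\sum_j[g(u_j(x))^2-v(t)]$. With conditional probability $1-O(\exp(-c\log^2n))$ we have $|\Xi|\le\log n$ and*

$$
\tau^+=\theta\,(v(1+\tau)-1)+\theta\,\Xi(x)/\sqrt n, \tag{A.4}
$$

$$
P^+=\theta\psi(P)+\lambda(\tau-\tau')^2+O\big((e+n^{-1/2}\log n)\,U\big). \tag{A.5}
$$

*Here $\lambda=\frac14(\theta\,\mathbb E[Z^2g'^2]-\theta^2\chi_\parallel^2)$ is strictly positive.*

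*Proof.* Eq. (A.4) is an identity. Write $u=u_j(x)$ and $u'=u_j(y)$, and assume $U>0$, since the case $U=0$ is trivial.

Because $g$ is Lipschitz, the three variables

$$
g(u)^2,\qquad \frac{(g(u)-g(u'))^2}{U},\qquad \frac{g(u)^2-g(u')^2}{\sqrt U}
$$

are uniformly subexponential. By Bernstein's inequality, their empirical means lie within $n^{-1/2}\log n$ of their expectations, with the stated probability.

Let $Z_r$ have correlation $r$ with $Z$. Price's formula gives

$$
\begin{aligned}
\mathbb E(g(u)-g(u'))^2&=\mathbb E\big(g(\sqrt tZ)-g(\sqrt{t'}Z)\big)^2+2\sqrt{tt'}\int_{1-P/2}^1\mathbb E\,g'(\sqrt tZ)g'(\sqrt{t'}Z_r)\,dr\\
&=\tfrac14\mathbb E[Z^2g'^2](\tau-\tau')^2+\psi(P)+O(eU).
\end{aligned}
$$

The quantity $U^+$ is $\theta$ times the corresponding empirical mean. Moreover,

$$
\tau^+-\tau'^+=\theta\chi_\parallel(\tau-\tau')+O\big((e+n^{-1/2}\log n)\sqrt U\big).
$$

Substituting both into Eq. (A.2) for the new layer gives Eq. (A.5).

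Finally, $\chi_\parallel^2\le\mathbb E[Z^2g'^2]$ by Cauchy–Schwarz. Equality would force $zg'=\chi_\parallel g$. A smooth Lipschitz solution of this equation is affine, which is excluded. Hence $\lambda>0$. ∎

## B. Prescribing the gains

A *block* is a finite string of layers. Its gains are the products of theirs.

**Lemma 2.** *Let $\sigma$ be programmable. Every pair $(a,b)$ with $|a|,b\in[\frac12,2]$ is the pair of gains of a block. The blocks have bounded length, and their layers lie in a compact set on which $\theta>0$ and $\chi_\parallel\neq0$. These bounds depend only on $\sigma$.*

*Proof.* First let $a>0$. We work with logarithms of gains, which add under concatenation.

Join the points (H1) and (H2) by a segment. Along it, $\chi_\parallel/\chi_\perp$ takes every value in $[\frac12,1]$, and $\chi_\perp$ is at least some $b_0>0$. Adjusting $\theta$, single layers achieve all gains $(rb,b)$ with $r\in[\frac12,1]$ and $b\in[b_0/2,b_0]$. Their logarithms cover a closed disc $\mathcal D$.

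Three further vectors are available.

- The point (H2) gives $(y_1,y_2)$ with $y_1>y_2>0$.
- Points near (H1) with $\chi_\parallel>0$ give vectors whose direction is arbitrarily close to $(-1,0)$.
- Decreasing $\theta$ in any layer adds $(-1,-1)$.

The vectors $(y_1,y_2)$, $(-1,0)$ and $(-1,-1)$ positively span the plane, and this property is open. So we can fix three available vectors whose nonnegative integer combinations come within a fixed distance of every point.

For a fixed large $k$, the $k$-fold sum of $\mathcal D$ is a disc whose radius exceeds that distance. Every vector is therefore a point of this disc plus such a combination. For vectors in a bounded set, the coefficients can be taken bounded.

For $a<0$, begin with a layer near (H1) that has $\chi_\parallel<0$, and correct the magnitudes as above. ∎

## C. Running a program

A *program* is a finite list of the four instructions, starting from $R(x)=|x|^2$. It has two parts. The first contains all the writes, contains no imprints, and has $b=1$ in its affine instructions. The second contains no writes and may be empty.

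**Proposition 3.** *Let $\sigma$ be programmable. Fix a program with $m$ writes and a number $\varepsilon\in(0,1)$. There are networks of width $n$ and depth $O(\log n)$, regular with a constant depending only on $\sigma$, with the following property.*

*Take $k$ inputs of norm at most $B$. They may depend on $n$, provided their Gram matrix converges. Every subsequence has a further subsequence along which the last-layer quantities $\tau/\delta$ and $U/\delta$ converge jointly, in law and with all moments, to the outputs $R$ and $D$ of the program at the limiting inputs. In this limit, the writes add independent centered Gaussian vectors $\xi_i$ with*

$$
\operatorname{Var}\xi_i(x)=1,\qquad 
\operatorname{Var}(\xi_i(x)-\xi_i(y))=\kappa\varepsilon^2|x-y|^2+O(m\varepsilon^4). \tag{A.6}
$$

*The second part starts from a deterministic $D(x,y)\in[0,|x-y|^2]$. The constant $\kappa>0$ depends only on $\sigma$, and the implied constant in Eq. (A.6) depends only on $\sigma$ and $B$.*

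The last sentence is essential, because we shall choose the program after $\varepsilon$.

*Proof.* **Scales.** Attach scales $\delta_\ell\neq0$ and $d_\ell>0$ to each layer, and put $R_\ell=\tau_\ell/\delta_\ell$ and $D_\ell=P_\ell/d_\ell$. Unless stated otherwise, a layer multiplies the scales by its gains.

Start from $H_1=1+\delta\,x\cdot y$ with the *standard scales* $(\delta,\delta)$. Then $R_1=|x|^2$ and $D_1=|x-y|^2+O(\delta)$.

A *transport* changes the scales by prescribed factors that are polynomially bounded in $n$. By Lemma 2 it takes $O(\log n)$ layers. The intermediate magnitudes can be kept between the initial and final ones, up to constant factors.

Let $J=\lceil\log_2(1/\delta)\rceil$. Each instruction begins and ends at the standard scales, and is implemented as follows.

- *Affine.* Transport to $(a\delta,b\delta)$, or to $(\delta^2,b\delta)$ if $a=0$. Redeclare the scales to be $(\delta,\delta)$. Then multiply $H$ by $1+s\delta$, by rescaling the current $C_W$ and $C_b$. This last step does not change $P$.

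- *Square.* Apply the layer (H1) with $\theta=1$. It has $v'(1)=0$ and $v''(1)\neq0$. Declare the new scales to be $(\frac12v''(1)\delta^2,\chi_\perp\delta)$, and transport back.

- *Write.* The *core* consists of $J$ copies of a fixed block with gains $(\frac12,2)$, followed by $J$ copies of a fixed block with gains $(2,\frac12)$. Transport into and out of the core so that the scales at its midpoint are $(c_1n^{-1/2},\varepsilon^2)$. At its two ends they are then of order $(n^{-2/5},\delta)$.

- *Imprint.* The core consists of $J$ copies of a fixed block with gains $(1,\frac12)$, followed by $J$ copies of one with gains $(1,2)$. Transport into and out of it so that the midpoint scales are $(\delta,c_2\delta^2)$.

The constants $c_1,c_2>0$ are fixed below. With constants that may depend on the program and on $\varepsilon$, the scales obey three bounds:

1. $|\delta_\ell|=O(\delta)$ and $\delta_\ell^2=O(d_\ell)$ everywhere.
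2. $|\delta_\ell|\ge cn^{-2/5}$ and $d_\ell=O(\delta)$ outside write cores.
3. $\delta_\ell^2/d_\ell=O(\delta)$ outside imprint cores.

**Recursions.** Let $\mathcal E$ be the event that the conclusions of Lemma 1 hold at every layer and for every pair of inputs. On $\mathcal E$, as long as $R_\ell,D_\ell=\tilde O(1)$, we have

$$
R_{\ell+1}=R_\ell+w_\ell\,\Xi_\ell+\tilde O(\delta),\qquad w_\ell=\frac{\theta_\ell}{\sqrt n\,\delta_{\ell+1}}, \tag{A.7}
$$

$$
D_{\ell+1}=\Psi_\ell(D_\ell)+\frac{\lambda_\ell\delta_\ell^2}{d_{\ell+1}}\big(R_\ell(x)-R_\ell(y)\big)^2+\tilde O(\delta). \tag{A.8}
$$

At the layer (H1), the term $R_\ell$ in Eq. (A.7) is replaced by $R_\ell^2$. The map $\Psi_\ell(D)=\psi_\ell(d_\ell D)/(\chi_\perp d_\ell)$ fixes zero. By Eq. (A.3), it is $1$-Lipschitz and equals $D+O(d_\ell D^2)$.

Outside write cores, $w_\ell=O(\delta)$. Inside a write core, index the layers from the midpoint. Then $w_\ell$ and $d_\ell/\varepsilon^2$ are independent of $n$ and $\varepsilon$, and both decay geometrically in $|\ell|$. Choose $c_1$ so that

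$$
\sum_{\ell\in\mathbb Z}w_\ell^2\operatorname{Var}\big(g_\ell(Z)^2\big)=1 .
$$

In an imprint core, the coefficients $\lambda_\ell\delta_\ell^2/d_{\ell+1}$ are positive, independent of $n$, and geometrically decaying from the midpoint. Choose $c_2$ so that their sum over $\mathbb Z$ is one. Their sum over the finite core is then $1+O(\delta)$. Outside imprint cores they are $O(\delta)$.

There are $O(\log n)$ layers and a fixed number of instructions. Induction on the layer therefore gives $R_\ell,D_\ell=\tilde O(1)$ up to the first failure of Lemma 1. In particular its hypothesis continues to hold, and $\mathbb P(\mathcal E^c)$ is smaller than every power of $n$.

On $\mathcal E$, the register follows the program up to $\tilde O(\delta)$. The $i$th write adds $\xi_i^{(n)}=\sum w_\ell\Xi_\ell$, summed over its core. In the second part, the geometry also follows the program up to $\tilde O(\delta)$.

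**The geometry in the first part.** Define a deterministic sequence by $\bar D_1=D_1$ and $\bar D_{\ell+1}=\Psi_\ell(\bar D_\ell)$. The Lipschitz bound gives $0\le\bar D_\ell\le D_1$, and it gives $D_\ell=\bar D_\ell+\tilde O(\delta)$ on $\mathcal E$.

Each write core contributes $O(\varepsilon^2)$ to $\sum d_\ell$, with a constant depending only on $\sigma$. All other layers together contribute $o(1)$. Hence

$$
\bar D_\ell=|x-y|^2+O(m\varepsilon^2)+o(1), \tag{A.9}
$$

where the implied constant depends only on $\sigma$ and $B$.

**The noise.** Pass to a subsequence along which $\bar D$ converges at the end of the first part and at every fixed position of every write core. At such a position, $H_\ell$ converges in probability to a deterministic matrix with unit diagonal.

Apply the central limit theorem conditionally, one layer at a time. For any finite set of positions, the $\Xi_\ell$ converge to independent Gaussian vectors. Their variances are $\operatorname{Var}(g_\ell^2)$. By Price's formula applied to $g_\ell^2$, their increments have variance

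$$
d_\ell\bar D_\ell\;\mathbb E\big[((g_\ell^2)')^2\big]+O(d_\ell^2).
$$

Set $\Xi_\ell=0$ after the first failure of Lemma 1. The $\Xi_\ell$ are then uniformly bounded in each $L^p$. The geometric decay of $w_\ell$ controls the tails of the sums $\xi_i^{(n)}$ and bounds all their moments. Together with Eq. (A.9), this proves Eq. (A.6), with

$$
\kappa=\sum_{\ell\in\mathbb Z}w_\ell^2\,\frac{d_\ell}{\varepsilon^2}\,\mathbb E\big[((g_\ell^2)')^2\big]>0 .
$$

**Moments and regularity.** On $\mathcal E$, Eq. (A.2) gives $U/\delta=D+\tilde O(\delta)$ at the last layer. Both outputs are then fixed polynomials in the $\xi_i^{(n)}$ and in bounded deterministic quantities, up to $\tilde O(\delta)$.

The linear growth of $g$ gives $\mathbb E H_\ell(x,x)^p\le C_p^\ell$, which is polynomial in $n$. So $\mathcal E^c$ contributes nothing to any limiting moment.

The hyperparameters lie in the compact set supplied by Lemma 2 and the point (H1), up to factors $1+O(\delta)$. The only exception is $C_W^{(1)}=O(\delta)$, which regularity allows. The infinite-width variances obey Eq. (A.7) with $\Xi=0$, so they equal $q_\ell(1+o(1))$. This proves regularity. ∎

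## D. What programs compute

Let $\mathcal Q$ be the set of finite compositions of nonconstant affine maps and $t\mapsto t^2$. The next lemma is an approximation theorem for networks of width one; see Ref. [20] for such results with other activations. The use of dense orbits on a torus to interpolate arbitrary values is a familiar device [21].

**Lemma 4.** *Let $I_1<\dots<I_M$ be disjoint compact intervals, possibly points, inside a compact interval $I$. Let $a_1,\dots,a_M$ be real and let $\gamma>0$. Some $p\in\mathcal Q$ satisfies $|p-a_i|<\gamma$ on each $I_i$, and $|p|<\max|a_i|+\gamma$ on $I$.*

*Proof.* Call a map on a compact interval *reachable* if it is a uniform limit of elements of $\mathcal Q$. Compositions of reachable maps are reachable: approximate the outer map first, then the inner one.

*Möbius maps.* The map $t\mapsto t/(1-st)$ is the time-$s$ flow of $\dot t=t^2$. It is therefore the limit of iterated Euler steps $t\mapsto t+st^2/N$, on any compact interval where $1-st>0$. Each step belongs to $\mathcal Q$.

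*Clamps.* For $b>0$, the map

$$
f_b(t)=\frac{t^2}{t+b}=\frac{4bz}{1-z},\qquad z=\Big(\frac t{t+2b}\Big)^2,
$$

is reachable on bounded intervals of $[0,\infty)$. It satisfies $\max(0,t-b)\le f_b(t)\le t$. It also satisfies $f_b(t)\le t-b(1-\sqrt b)$ when $t\ge\sqrt b$.

With $a>0$ and $b=a/N$, the $N$th iterate of $f_b$ therefore converges uniformly to $\max(t-a,0)$. By translations and reflections, all maps $\max(t,a)$ and $\min(t,a)$ are reachable on every compact interval.

*Collapsing the intervals.* Clamp from below at the right endpoint of $I_1$, and translate. Now $I_1$ has become $\{0\}$, and the other intervals lie in $[r,\infty)$ for some $r>0$. Next apply

$$
t\mapsto\Big(\frac t{t+r/4}-\frac23\Big)^2 .
$$

This map is increasing on $[r,\infty)$, with values below $1/9$, and it sends $0$ to $4/9$. Thus $I_1$ has become a point to the right of all the other intervals, which remain disjoint and in order. After $M$ rounds the intervals have become distinct points $c_i$. Rescale them into $(-\frac12,\frac12)$.

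*Placing the points.* For $|s|<\frac12$, put $\alpha_i(s)=\arccos(s+c_i)$. For a nonzero integer vector $\nu$, the analytic function $\nu\cdot\alpha(s)$ is nonconstant. Indeed, the derivative of its continuation diverges as $s\uparrow1-\max\{c_i:\nu_i\ne0\}$. Hence preimages of null sets under it are null.

By Borel's normal number theorem, for almost every $s$ the sequence $2^j\nu\cdot\alpha(s)$ is equidistributed modulo $2\pi$, simultaneously for all $\nu\ne0$. By Weyl's criterion, the vectors $2^j\alpha(s)$ are then dense in the $M$-torus.

The Chebyshev polynomial $T_{2^j}$ is an iterate of $2t^2-1$, and $T_{2^j}(s+c_i)=\cos(2^j\alpha_i)$. These values, followed by an affine map, approximate the $a_i$ as closely as we wish. Two final clamps give the bound on $I$. ∎

**Lemma 5.** *Fix $1\le r<\infty$.*

*(a) Let $Y$ have a density and all exponential moments, and let $h$ be bounded and measurable. Then $h(Y)$ is an $L^r$ limit of variables $p(Y)$ with $p\in\mathcal Q$.*

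*(b) Let $\xi_1,\dots,\xi_m$ be independent standard Gaussians. Every bounded measurable $h(\xi_1,\dots,\xi_m)$ is an $L^r$ limit of variables $R_m$, where $R_0=0$ and $R_i=p_i(R_{i-1}+\xi_i)$ with $p_i\in\mathcal Q$.*

*Proof.* (a) We may take $h$ to be a step function. Choose finitely many disjoint compact intervals on which it is constant and which carry nearly all the mass of $Y$. Choose $\mu>0$ so small that $\sin(\mu t)$ is increasing on their convex hull.

Apply Lemma 4 to the images of these intervals, with $I=[-1,1]$. This gives $p\in\mathcal Q$ such that $p(\sin\mu Y)$ is close to $h(Y)$ in $L^r$.

As $N=2^j\to\infty$, we have $T_N(s/N)\to\cos s$. Moreover $|T_N(s/N)|\le\max(1,|2s/N|^N)\le e^{|s|}$. By dominated convergence we may replace $\sin\mu Y$ by $T_N((\mu Y-\pi/2)/N)$.

(b) We use induction on $m$, starting from (a). It suffices to treat functions of the form $h_\iota(\xi_m)$, where $\iota=\iota(\xi_1,\dots,\xi_{m-1})$ takes finitely many integer values.

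For large $S$, put $Y=S\iota+\xi_m$. On the event $|\xi_m|<S/2$, the variable $Y$ determines both $\iota$ and $\xi_m$. So $h$ is close in $L^r$ to a bounded function of $Y$. By (a), it is then close to $p_m(Y)$ for some $p_m\in\mathcal Q$.

By the induction hypothesis, choose $R_{m-1}$ close to $S\iota$ in $L^{r\deg p_m}$. Hölder's inequality shows that $p_m(R_{m-1}+\xi_m)$ is close to $p_m(Y)$ in $L^r$. ∎

## E. Proofs of Theorems 1–3

Fix an integer $k$. We construct networks of depth at most $C_k\log n$ whose error is below $1/k$ for all large $n$. The error is measured by the bounded-Lipschitz distance and by moments of order at most $k$. For Theorems 1 and 2 it is uniform over $k$-tuples of inputs of norm at most $k$. Letting $k=k(n)\to\infty$ slowly enough that $C_k\log n\le L_n$, and that $n$ is large enough for the $k$th construction, then proves the theorems.

The Gram matrices of these tuples form a compact set. Uniformity therefore follows from convergence along sequences with convergent Gram matrices, which is the form of Proposition 3.

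*Proof of Theorem 1.* **Step 1: a finite table.** By invariance and continuity, the law of $(F(x_a))_{a\le k}$ is a continuous function of the Gram matrix of the inputs.

Let $W$ have $m$ rows, with independent $N(0,1/m)$ entries. Let $b$ be uniform on $[0,\Lambda)^m$. Take both independent of $F$. We make four approximations, in the following order.

1. Replace $F(x)$ by $F(Wx+b)$. The error vanishes as $m\to\infty$, independently of $\Lambda$, because $Wx\cdot Wy\to x\cdot y$ in probability and $F$ is translation invariant.
2. Reduce $Wx+b$ modulo $\Lambda$. As $\Lambda\to\infty$, this changes nothing with probability tending to one.
3. Round down to a fine grid in $[0,\Lambda)^m$. Write $[\,\cdot\,]$ for reduction followed by rounding.
4. Approximate the finite random vector of grid values of $F$, in $L^{k+1}$, by a vector $F_\omega$ indexed by a variable $\omega$ with finitely many values.

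The first three steps preserve the one-point law, so moments converge by uniform integrability. It remains to approximate $F_\omega([Wx+b])$.

**Step 2: phases from the noise.** Let $\xi_0,\dots,\xi_m$ be any independent Gaussian vectors satisfying Eq. (A.6), with $m+1$ writes. Put $\eta^2=m\kappa\varepsilon^2$. For $\nu\in\mathbb Z^k$,

$$
\operatorname{Var}\sum_a\nu_a\xi_i(x_a)=\Big(\sum_a\nu_a\Big)^2-\frac{\kappa\varepsilon^2}2\sum_{a,a'}\nu_a\nu_{a'}|x_a-x_{a'}|^2+O(\varepsilon^4).
$$

Consider the $\nu$th Fourier coefficient of the law of $(\xi_i(x_a)/\eta\bmod\Lambda)_a$ as $\varepsilon\to0$. It tends to zero if $\sum\nu_a\neq0$. Otherwise it tends to

$$
\exp\Big(-\frac{2\pi^2}{m\Lambda^2}\Big|\sum_a\nu_ax_a\Big|^2\Big).
$$

These are the Fourier coefficients of one coordinate of $Wx+b$ modulo $\Lambda$. The one-point limits are uniform, so the discontinuities of the rounding have probability zero.

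Also $\xi_0(x)-\xi_0(y)\to0$. Choose a step function $\omega(\cdot)$ such that $\omega(Z)$ has the law of $\omega$. Then the bounded function

$$
h(\xi)=F_{\omega(\xi_0)}\big([(\xi_1,\dots,\xi_m)/\eta]\big) \tag{A.10}
$$

has the property that $h(\xi(x))$ converges in law to $F_\omega([Wx+b])$. Fix $\varepsilon$ so small that the error is as small as required for every covariance allowed by Eq. (A.6).

**Step 3: the program.** For each $x$, the vector $\xi(x)$ is standard Gaussian. Begin with the affine instruction $R\mapsto0$. Lemma 5(b) then gives a program with $m+1$ writes whose output is as close as we wish to $h(\xi(x))$ in $L^{k+1}$, uniformly in $x$.

Implement this program by Proposition 3. The constant in Eq. (A.6) does not depend on the program, so Step 2 applies to every subsequential limit. ∎

*Proof of Theorem 2.* Apply Steps 1 and 2 to $\Gamma$, with the origin included among the inputs. In the fourth approximation, approximate the square root of the random matrix of grid values. This replaces $\Gamma(x,y)$ by

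$$
\sum_{i=1}^r h_i(\xi(x))\,h_i(\xi(y)),
$$

where each $h_i$ is a function of the finite label $\big(\omega(\xi_0),[(\xi_1,\dots,\xi_m)/\eta]\big)$.

Perturb the $h_i$ slightly so that each is injective on labels. Then $h_{i+1}$ is a function of $h_i$. By Lemma 4, there are $p_i\in\mathcal Q$ with $p_i(h_i)$ arbitrarily close to $h_{i+1}$. Choose $p_{r-1}$ first, then $p_{r-2}$, and so on, each accurately enough for the polynomials already fixed. Last, use Lemma 5(b) to choose the first part of a program that approximates $h_1$ in a sufficiently high $L^p$ norm.

The second part multiplies $D$ by a small $b>0$ and then runs

$$
\text{imprint},\ p_1,\ \text{imprint},\ \dots,\ p_{r-1},\ \text{imprint}.
$$

Its output geometry is arbitrarily close to $\sum_i\big(h_i(\xi(x))-h_i(\xi(y))\big)^2$. By Proposition 3, $U(x,y)/\delta$ therefore approximates $\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y)$, in law and in moments.

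Given the kernel, the fields $\phi_i^{(L)}(x)-\phi_i^{(L)}(0)$ are independent centered Gaussians with covariance $\frac12[U(x,0)+U(y,0)-U(x,y)]$. This gives convergence in law. Wick's theorem gives convergence of moments. ∎

*Proof of Theorem 3.* Approximate $(F_a)$, in law and in moments, by $(h_a(Z))$ with step functions $h_a$. Put $Y=S|x_a|^2+Z$, where the index $a$ is uniform and independent of $Z$.

The norms are distinct, so for large $S$ the variable $Y$ determines $(a,Z)$ with probability close to one. By Lemma 5(a), some $p\in\mathcal Q$ makes $p(S|x_a|^2+Z)$ close to $h_a(Z)$ in $L^{k+1}$, for every $a$.

Run the program $R\mapsto SR$, then one write, then $p$. As $\varepsilon\to0$, Eq. (A.6) shows that the written vector tends to $(Z,\dots,Z)$. Proposition 3, with $\varepsilon$ small, completes the proof. ∎

## F. Proof of Theorem 4

Let $K^{(\ell)}$ be the infinite-width kernel. For a fixed input, put $\tau_\ell=\mathcal G^{(\ell)}(x,x)/K^{(\ell)}(x,x)-1$. Taking $q_\ell=K^{(\ell)}(x,x)$ in Eq. (A.4) gives

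$$
\tau_{\ell+1}=a_\ell\tau_\ell+\theta_\ell\,\Xi_\ell/\sqrt n+O(\tau_\ell^2),\qquad \tau_1=0 .
$$

Here $a_\ell=\theta_\ell\chi_\parallel(\beta_\ell,q_\ell)$. Regularity keeps $\theta_\ell$ in a compact subset of $(0,1]$.

Let $M\ge1$ bound all products $|a_\ell\cdots a_{\ell'}|$. In case (i) we may take $M=C^L$, with $C=C(\sigma,A)$. In case (ii) we may take $M=1$. For small $c$, both cases have $LM\le n^{1/7}$.

With probability tending to one, induction gives $|\Xi_\ell|\le\log n$ and $|\tau_\ell|\le2LMn^{-1/2}\log n$ at all layers. Indeed, the quadratic terms contribute in total only

$$
O\big((LM)^3n^{-1}\log^2n\big)=o(n^{-1/2}).
$$

Consequently,

$$
\sqrt n\,\tau_L=\sum_{\ell<L}\theta_\ell\Big(\prod_{\ell<j<L}a_j\Big)\Xi_\ell+o(1).
$$

The coefficients are deterministic, and the last one is bounded below. The conditional variance of $\Xi_\ell$ is uniformly within $o(1)$ of its infinite-width value, which is also bounded below.

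Divide the sum by the square root of its variance computed with the infinite-width values. Regard it as a martingale with one increment per neuron, stopped if the bounds above fail. The sum of the fourth moments of the increments is $O(1/n)$. The martingale central limit theorem gives a standard Gaussian limit.

In case (i), the mean of Eq. (2) is a Lipschitz function of the whole kernel on bounded sets, by Gaussian differentiation. Therefore

$$
|\mathcal G^{(\ell)}-K^{(\ell)}|\le C^Ln^{-1/2}\log n=o(1)
$$

with high probability, after increasing $C$ and decreasing $c$. The conditional covariances between different inputs are then also asymptotically deterministic. The same martingale argument gives jointly Gaussian limits along subsequences.

By convergence of types, a limit under any other deterministic centering and scaling is an affine image of such a Gaussian. ∎

## G. Checking the activations

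**Lemma 6.** *If $f=(\sigma^2)''$ takes both signs and is not odd about any point, then (H1) holds.*

The treatment of multiple zeros below is Sturm's classical argument for the heat equation; see Ref. [22].

*Proof.* The function $u=\partial_qV=\frac12\mathbb E f(\beta+\sqrt qZ)$ is real analytic for $q>0$ and solves $\partial_qu=\frac12\partial_\beta^2u$. We need a zero of $u$ at which $\partial_qu\ne0$.

For small $q_0$, the function $u(\cdot,q_0)$ takes both signs. So it has a zero $\beta_0$ of some finite order $r\ge1$.

If $r=1$, the nearby zeros form a curve $\beta(q)$ with $\beta'=-\partial_qu/\partial_\beta u$. Suppose $\partial_qu$ vanished along this curve. Then $u(\beta_0,q)=0$ on an interval of $q$, and hence for all $q$ by analyticity. Uniqueness of the Laplace transform would force the even part of $f(\beta_0+\cdot)$ to vanish, contrary to the assumption.

If $r\ge2$, Taylor expansion and the heat equation show that $s^{-r}u(\beta_0+sy,q_0-s^2)$ tends to a nonzero multiple of the Hermite polynomial $\mathrm{He}_r(y)$ as $s\to0$. The convergence holds with all derivatives in $y$. This polynomial has a simple root $y_0\neq0$, and there $\mathrm{He}_r''(y_0)=y_0\mathrm{He}_r'(y_0)\ne0$. For small $s$, the corresponding zero of $u$ has $\partial_qu=\frac12\partial_\beta^2u\neq0$. ∎

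**Logistic sigmoid.** Here $f=2\sigma^2(1-\sigma)(2-3\sigma)$ takes both signs. It decays like $e^{2u}$ at $-\infty$ and like $e^{-u}$ at $+\infty$, so it is not odd about any point. This gives (H1).

As $\beta\to-\infty$, the function $e^{-\beta}\sigma(\beta+u)$ and its derivative tend to $e^u$ and are dominated by it. Hence $(\chi_\parallel,\chi_\perp)\to(2q,q)$. Taking $q=2$ and $\beta$ sufficiently negative gives (H2).

**GELU and SiLU.** In both cases $f\to0$ at $-\infty$ and $f\to2$ at $+\infty$, so $f$ is not odd about any point. The function $\sigma^2$ vanishes at $0$ and at $-\infty$ and is positive in between, so it is not convex. Thus $f$ takes both signs, and (H1) holds.

Both activations have an expansion $\frac12(u+ru^2+O(u^4))$ with $r\ne0$. At $\beta=0$ this gives

$$
\chi_\parallel=1+3r^2q+O(q^2),\qquad \chi_\perp=1+r^2q+O(q^2).
$$

So (H2) holds for small $q$.

**An example with centered biases.** For $\sigma(u)=u^2e^{-u^2/2}$ and $\beta=0$, we have $V=3q^2(1+2q)^{-5/2}$ and $\chi_\parallel=(2-q)/(1+2q)$. So (H1) holds at $q=2$. As $q\to0$, $(\chi_\parallel,\chi_\perp)\to(2,\frac43)$, which gives (H2). All operating points used in Secs. B and C can then be taken with $\beta=0$, so Theorems 1–3 hold for this activation within the centered ensemble of Ref. [4].
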